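# Error bound exponents for quadratic minimization grow with the dimension on every analytic convex body except the ellipsoid

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exponent $1/\gamma$ in the projection-type error bound for minimizing a possibly nonconvex quadratic function over a compact convex body $X\subset\mathbb R^n$ with real analytic boundary. If $X$ is an ellipsoid, then $\gamma=3$ suffices for every quadratic objective. We prove that on every other such body some quadratic objective requires $\gamma\ge (n-10)/4$. The linear order is best possible, since the bodies $\{\|x\|^2+\eta x_1^4\le1\}$, $\eta>0$, admit $\gamma=O(n)$. For $n\ge15$ the obstruction occurs at a strict local minimizer. Every feasible descent sequence with stepsizes bounded away from zero that starts in a specified region and stays near this minimizer converges to it at the exact rate $k^{-1/(2p)}$, where $p=\lfloor (n-7)/8\rfloor$.

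## 1. Introduction

An error bound estimates the distance to a solution set by a power of a computable residual. In the analysis of an iterative algorithm, this power determines the guaranteed rate of convergence. It is therefore useful to know which classes of problems have an exponent that does not deteriorate with the number of variables.

Consider the problem
$$\text{minimize } f(x)\quad\text{subject to } x\in X,\tag{1}$$
where $X\subset\mathbb R^n$ is closed and convex. Write $[\cdot]_X^+$ for the projection onto $X$, and let
$$R(x)=x-[x-\nabla f(x)]_X^+ .$$
The zeros of $R$ form the stationary set $S$. For semianalytic data satisfying a constraint qualification, Luo [11, Theorem 2] gave an error bound
$$\operatorname{dist}(x,S)\le\sigma\|R(x)\|^{1/\gamma}\tag{2}$$
on bounded sets. He deduced that feasible descent methods approach $S$ at a rate $k^{-\varepsilon}$, and noted the drawback that $\gamma$ is hard to determine. In contrast, $\gamma=1$ for a quadratic objective on a polyhedron [12]. We ask on which curved sets the quadratic objectives still have an exponent independent of the dimension.

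Positive results are known for quadrics. On the sphere, quadratic functions have Łojasiewicz gradient exponent $3/4$ [8]. On the ball, Jiang and Li [9] obtained fourth-order growth and Kurdyka–Łojasiewicz exponent $3/4$ at global minimizers. Recent extensions treat piecewise linear-quadratic objectives on the sphere [6] and a general quadratic equality constraint [16]. In the other direction, exponents that grow even exponentially with $n$ are known for specially designed polynomial systems [4,10,18]. In those examples the constraints are chosen to be degenerate, so they give no lower bound for a prescribed feasible set.

We prove a lower bound for a prescribed set. Suppose that some smooth, positively curved piece of $\partial X$ is not contained in a quadric, and that $n\ge8p+7$ with $p\geq1$. Then some quadratic objective has a strict local minimizer near which (2) fails for all $\gamma<2p+1$. Thus every analytic convex body other than an ellipsoid, however close to a ball, forces $\gamma\ge(n-10)/4$. We also exhibit non-ellipsoidal bodies on which $\gamma=O(n)$ suffices for all quadratic objectives.

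Geometrically, we construct a quadric having isolated contact of order proportional to $n$ with a given hypersurface. Low-order contact with conics and quadrics is a classical subject; see [5,7]. Our proof uses four classical tools: the Maschke–Pick–Berwald theorem [14], the spherical sections of an ellipsoid familiar from proofs of Dvoretzky's theorem, Gaussian quadrature [17], and the stability of versally unfolded critical points [1]. The new steps are to reduce an arbitrary cubic form to one of two models on a subspace of proportional dimension, and to construct a very flat minimizer in both models.

Section 2 proves the lower and upper bounds on the exponent. Section 3 determines the rate of feasible descent methods near the minimizers we construct. Section 4 lists some remaining questions.

## 2. Error bound exponents for quadratic problems

We begin with some definitions. Throughout, $n\ge2$ and *smooth* means $C^\infty$. A *quadratic function* is a polynomial of degree at most two, and a *quadric* is the zero set of a nonzero quadratic function. A *convex body* is a compact convex set with nonempty interior. We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ if also $b\lesssim a$.

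For a convex body $X$, put
$$\Gamma(X)=\sup_{f\text{ quadratic}}\ \inf\{\gamma\ge1:\ (2)\text{ holds on }X\text{ for some }\sigma\}.$$
The constant $\sigma$ may depend on $f$ and $X$.

A *curved patch* of $X$ is a nonempty, connected, relatively open part of $\partial X$ that is a smooth hypersurface with positive principal curvatures. At any point of a curved patch there are affine coordinates $(\xi,y)\in\mathbb R^{n-1}\times\mathbb R$ in which $X$ is locally given by
$$y\ge h(\xi),\qquad h(\xi)=\|\xi\|^2+C(\xi)+O(\|\xi\|^4),\tag{3}$$
where $C$ is a cubic form. The trace-free part of $C$ is, up to a nonzero factor, the Fubini–Pick form. It vanishes exactly when $\|\xi\|^2$ divides $C$. The theorem of Maschke, Pick and Berwald (see [14, Chapter II]) therefore reads as follows.

**Theorem 1.** *Let $n\ge3$. If $\|\xi\|^2$ divides the cubic form in (3) at every point of a curved patch, then the patch lies in a quadric.*

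Let $m\ge4$ be even. We call $x^*\in\partial X$ a *minimizer of order $m$* of a smooth function $f$ if $\partial X$ is smooth near $x^*$, the vector $\nabla f(x^*)$ is a nonzero inward normal, and
$$f-f(x^*)=t^m+\|z\|^2\tag{4}$$
in some smooth chart $(t,z)\in\mathbb R\times\mathbb R^{n-2}$ of $\partial X$ centered at $x^*$. Such a point is a strict local minimizer of (1) and an isolated point of $S$.

Let $\nabla_\partial f$ denote the tangential part of $\nabla f$ on $\partial X$. If the normal part of $\nabla f(x)$ points inward, then $x-\nabla f(x)+\nabla_\partial f(x)$ projects to $x$. Since the projection is nonexpansive,
$$\|R(x)\|\le\|\nabla_\partial f(x)\|.\tag{5}$$
On the curve $z=0$ in (4) we thus have $\|R(x)\|=O(|t|^{m-1})$ and $\operatorname{dist}(x,S)\asymp|t|$. Hence *near a minimizer of order $m$, the bound (2) requires $\gamma\ge m-1$.*

### 2.1. Preliminary results

The first lemma reduces a cubic form to one of two models.

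**Lemma 1.** *Let $p\ge1$ and $N\ge8p+6$, and let $C$ be a cubic form on $\mathbb R^N$ that is not divisible by $\|\xi\|^2$. There are a linear form $l$ and a $p$-dimensional subspace $W$ such that $D(\xi)=C(\xi)-\|\xi\|^2l(\xi)$ has one of the following properties.*

(I) *For some $e'\notin W$,*
$$D(ve'+w)=\tfrac4{27}v^3\qquad(v\in\mathbb R,\ w\in W).$$

(II) *For some $e,e'$ linearly independent modulo $W$, with $\|e\|=1$, and some positive definite quadratic form $B$ on $W$,*
$$D(ue+ve'+w)=vB(w)+D(w)\qquad(u,v\in\mathbb R,\ w\in W).$$

*Proof.* We use the following fact twice. A quadratic form on a Euclidean space of dimension $2q-1$, with ordered eigenvalues $\mu_1,\dots,\mu_{2q-1}$, equals $\mu_q\|\cdot\|^2$ on some $q$-dimensional subspace. Indeed, for each $i<q$, choose a unit vector with value $\mu_q$ in the span of the eigenvectors numbered $i$ and $2q-i$. Together with the $q$th eigenvector, these vectors span the subspace.

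We may subtract multiples $\|\xi\|^2l(\xi)$ from $C$ at any stage. Let $T$ be the symmetric trilinear form of the current $C$, so that $T(\xi,\xi,\xi)=C(\xi)$.

*Step 1.* Put $q=4p+3$ and fix a subspace $E$ of dimension $2q$. For a unit vector $e\in E$, consider the form
$$w\mapsto3T(e,w,w)-C(e)\|w\|^2\quad\text{on }E\cap e^\perp .$$
Its middle eigenvalue is a continuous odd function of $e$, and so vanishes for some $e$. For this $e$ the form vanishes on a $q$-dimensional subspace $K$. Choose $l$ with $l(e)=C(e)$ and $l(w)=3T(e,e,w)$ on $K$. After subtracting $\|\xi\|^2l(\xi)$ we have
$$C(ue+w)=C(w)\qquad(u\in\mathbb R,\ w\in K).\tag{6}$$

*Step 2.* Suppose that some $e'\in K$ with $C(e')=0$ has $\operatorname{rank}T(e',\cdot,\cdot)|_K>2p$. After replacing $e'$ by $-e'$ if necessary, this form is positive definite on a subspace of $K$ of dimension $p+1$. Within that subspace choose $W$ of dimension $p$ on which $T(e',e',\cdot)=0$. Since $T(e',e',e')=0$, we have $e'\notin W$. By (6), property (II) holds with $B(w)=3T(e',w,w)$.

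We may therefore assume that this rank is at most $2p$ at every zero of $C|_K$. We claim that $C$ then vanishes on a subspace $K_0\subset K$ of codimension at most $2p$.

Suppose first that $C|_K$ has a regular zero, that is, a zero with nonzero gradient. Choose a regular zero $a$ at which the rank is largest among regular zeros, and let $K_0$ be the kernel of $T(a,\cdot,\cdot)|_K$. Each $w\in K_0$ satisfies $T(a,a,w)=0$. Hence there is a smooth curve $a(s)$ of regular zeros with $a(0)=a$ and $a'(0)=w$. The rank is constant along this curve for small $s$, so $w$ extends to a smooth family of kernel vectors $w(s)$. Differentiating $T(a(s),w(s),w)=0$ at $s=0$ gives $C(w)=0$.

Suppose next that there is no regular zero. The claim is trivial if $C|_K=0$, so take $a\in K$ with $C(a)\ne0$. For $w\in K$, every real root of the cubic $s\mapsto C(w+sa)$ is multiple. The cubic therefore has a triple root, which must equal $-T(a,a,w)/C(a)$. Thus $C|_K$ vanishes on the hyperplane $T(a,a,\cdot)=0$. This proves the claim.

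By (6), $C$ vanishes on $W_0=\mathbb Re\oplus K_0$, and $\dim W_0\ge2p+4$.

*Step 3.* There is a two-dimensional subspace $U$ on which $\|\xi\|^2$ does not divide $C$. Otherwise $C(\xi)/\|\xi\|^2$ would be linear on every such subspace, and hence linear.

The conditions $w\perp U$ and $T(U,U,w)=0$ amount to at most five linear equations. So they hold on a subspace $W_1\subset W_0$ of dimension $2p-1$. For $a\in U$, let $A(a)$ be the symmetric operator of the form $3T(a,\cdot,\cdot)$ on $W_1$. As polynomials on $U$,
$$\det\big(\|a\|^2A(a)-C(a)I\big)\equiv-C(a)^{2p-1}\pmod{\|a\|^2}.$$
Since $\|a\|^2$ is irreducible over $\mathbb R$, the determinant is not identically zero. Choose a unit vector $e'\in U$ such that $C(e')$ is not an eigenvalue of $A(e')$.

Let $\mu$ be the middle eigenvalue of $A(e')$. On some $p$-dimensional $W\subset W_1$ we have $3T(e',w,w)=\mu\|w\|^2$, and therefore
$$C(ve'+w)-\mu v(v^2+\|w\|^2)=(C(e')-\mu)v^3 .$$
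Here $C(e')\ne\mu$. Subtracting $\mu\langle e',\xi\rangle\|\xi\|^2$ and rescaling $e'$ gives (I). $\square$

We next construct flat minimizers for the two models. Say that a smooth function $G$ has a *valley of order $m$* along a regular curve $c(t)$ if $\nabla^2G(c(0))$ is positive semidefinite with one-dimensional kernel and, for some $\kappa>0$,
$$G(c(t))=\kappa t^m+O(t^{m+1}),\qquad\nabla G(c(t))=O(t^{m-1}).$$
For $m\ge4$ the kernel is then spanned by $c'(0)$. We write $|w|$ for the standard norm of $w\in\mathbb R^p$.

**Lemma 2.** *Let $p\ge1$ and $m=2p+2$. There are a number $\beta$, a quadratic function $Q$ on $\mathbb R^p$, and a smooth regular curve $w(t)$ with the following properties.*

(a) *The functions*
$$G_{\rm I}(w)=\tfrac4{27}(|w|^2-\beta)^3+Q(w),\qquad G_{\rm II}(u,w)=u^2|w|^2+u^3-\beta u^2+Q(w)$$
*have valleys of order $m$ along $w(t)$ and $(\sqrt{1+t},w(t))$, respectively.*

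(b) *The derivatives at $0$ of orders $1,\dots,2p$ of the $2p$ functions $w_j(t)$, $w_j(t)^2$ form an invertible matrix.*

*Proof.* Let $d\nu=\pi^{-1}s^{-1/2}(1-s)^{3/2}\,ds$ on $(0,1)$. Comparing the binomial series with beta integrals gives
$$(1+t)^{3/2}=1+\tfrac32t+\int_0^1\frac{t^2}{1+st}\,d\nu(s)\qquad(|t|<1).$$
Gaussian quadrature [17, Sect. 3.4] provides distinct nodes $s_1,\dots,s_p\in(0,1)$ and weights $\nu_j>0$ that integrate all polynomials of degree at most $2p-1$ exactly. The error for $s^{2p}$ is then $\kappa=\int\prod_j(s-s_j)^2d\nu>0$.

Put $d_j=1/s_j$ and $c_j=(\nu_j/s_j^3)^{1/2}$. The function $\nu_jt^2/(1+s_jt)$ differs from $c_j^2/(t+d_j)$ by an affine function. Hence, for suitable $\beta_0$ and $\beta$,
$$\varphi(t):=(1+t)^{3/2}-\beta_0-\beta t-\sum_j\frac{c_j^2}{t+d_j}=\kappa t^m+O(t^{m+1}).$$
Define
$$w_j(t)=\frac{c_j}{t+d_j},\qquad Q(w)=\beta-\beta_0+\sum_j\big((d_j-1)w_j^2-2c_jw_j\big).$$
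Completing squares gives
$$G_{\rm II}(\sqrt{1+t},w)=\varphi(t)+\sum_j(t+d_j)(w_j-w_j(t))^2,$$
which proves (a) for $G_{\rm II}$.

With $b(w)=\frac23(\beta-|w|^2)$, we have the identities
$$G_{\rm II}(u,w)-G_{\rm I}(w)=(u-b(w))^2\big(u+\tfrac12b(w)\big),$$
$$\sqrt{1+t}-b(w(t))=\tfrac23\varphi'(t)=O(t^{m-1}).$$
They give $G_{\rm I}(w(t))=\varphi(t)+O(t^{2m-2})$ and $\nabla G_{\rm I}(w(t))=O(t^{m-1})$. They also show that $G_{\rm I}$ is the restriction of $G_{\rm II}$ to the graph $u=b(w)$, and that the valley curve of $G_{\rm II}$ is tangent to this graph at $t=0$. So $\nabla^2G_{\rm I}(w(0))$ is positive semidefinite with one-dimensional kernel. This proves (a).

For (b), suppose that a linear combination of the functions $w_j(t)$, $w_j(t)^2$ has vanishing derivatives of orders $1,\dots,2p$ at $0$. After subtracting its value at $0$, we obtain a rational function with denominator $\prod_j(t+d_j)^2$ and numerator of degree at most $2p$. It vanishes to order $2p+1$, so it is zero. By uniqueness of partial fractions, the combination is trivial. $\square$

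The third lemma is the standard stability property of a versal unfolding [1]. We prove the version that we need.

**Lemma 3.** *Let $m\ge4$ be even. Let $F(\omega,a,\epsilon)$, with $a\in\mathbb R^{m-2}$, be smooth near $(c(0),0,0)$, and let $F(\cdot,0,0)$ have a valley of order $m$ along $c$. Suppose that the matrix*
$$\Big(\frac{d^i}{dt^i}\Big|_{t=0}\partial_{a_j}F(c(t),0,0)\Big)_{1\le i,j\le m-2}\tag{7}$$
*is invertible. Then for small $\epsilon$ there are $a(\epsilon)\to0$ and $\omega(\epsilon)\to c(0)$ such that $F(\cdot,a(\epsilon),\epsilon)$ equals a constant plus $t^m+\|z\|^2$ in a smooth chart centered at $\omega(\epsilon)$.*

*Proof.* Choose coordinates $\omega=(t,z)$ with $c(t)=(t,0)$. The Hessian in $z$ is positive definite, so $\nabla_zF=0$ has a smooth local solution $z(t,a,\epsilon)$. Moreover $z(t,0,0)=O(t^{m-1})$. The reduced function $\psi(t,a,\epsilon)=F(t,z(t,a,\epsilon),a,\epsilon)$ therefore satisfies
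$$\psi(t,0,0)=\kappa t^m+O(t^{m+1}),\qquad\partial_{a_j}\psi(t,0,0)=\partial_{a_j}F(c(t),0,0)+O(t^{m-1}).$$

Consider the equations $\partial_t^i\psi=0$, $1\le i\le m-1$, in the unknowns $(a,t)$. Their Jacobian at the origin is block triangular, with diagonal blocks (7) and $m!\,\kappa$. The implicit function theorem gives a solution $(a(\epsilon),t(\epsilon))$, at which $\partial_t^m\psi>0$.

Up to an additive constant, $\psi(\cdot,a(\epsilon),\epsilon)$ is thus $(t-t(\epsilon))^m$ times a positive smooth function. This is the $m$th power of a local coordinate. The Morse lemma in $z$, with $t$ as a parameter, turns $F-\psi$ into a sum of squares. $\square$

### 2.2. The lower bound

**Theorem 2.** *Let $p\ge1$ be an integer and $n\ge8p+7$. Suppose that the closed convex set $X\subset\mathbb R^n$ has a curved patch that is not contained in a quadric. Then some quadratic function has a minimizer of order $2p+2$ in this patch. Near that minimizer, (2) fails for every $\gamma<2p+1$.*

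*Proof.* By Theorem 1, there is a point of the patch at which the form $C$ in (3) is not divisible by $\|\xi\|^2$. Apply Lemma 1 with $N=n-1$, and define the quadratic function
$$P(\xi,y)=y-\|\xi\|^2-y\,l(\xi).$$
On $\partial X$ we have $P=D(\xi)+O(\|\xi\|^4)$.

Identify $W$ with $\mathbb R^p$ so that $|w|^2=\|w\|^2$ in case (I) and $|w|^2=B(w)$ in case (II). Let $\zeta$ range over a linear complement of $\mathbb Re'\oplus W$ in case (I), and of $\mathbb Re\oplus\mathbb Re'\oplus W$ in case (II). For $\epsilon>0$, introduce new linear coordinates by $y=\epsilon^{12}Y$ and
$$\xi=\begin{cases}\epsilon^6(w+\epsilon ve'+\epsilon^6\zeta)&\text{in case (I)},\\ \epsilon^6(ue+\epsilon ve'+\epsilon^2w+\epsilon^6\zeta)&\text{in case (II)}.\end{cases}$$
By Lemma 1, the following relations hold on $\partial X$:
$$\begin{aligned}&\text{(I)}&&Y=|w|^2+O(\epsilon),&&\epsilon^{-21}P=\tfrac4{27}v^3+O(\epsilon),\\&\text{(II)}&&Y=u^2+O(\epsilon),&&\epsilon^{-23}P=v|w|^2+O(\epsilon).\end{aligned}\tag{8}$$
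By Taylor's formula with integral remainder, each $O(\epsilon)$ here is $\epsilon$ times a function that is jointly smooth in the rescaled $\xi$-coordinates and $\epsilon$, including at $\epsilon=0$.

Take $\beta$, $Q$ and $w(t)$ from Lemma 2. Define an affine function $\theta$ on $\mathbb R^n$ by
$$\epsilon\theta=v-Y+\beta\quad\text{in case (I)},\qquad\epsilon\theta=v-Y\quad\text{in case (II)}.\tag{9}$$
For $a\in\mathbb R^{2p}$, put $q_a(w)=\sum_{j=1}^p(a_jw_j+a_{p+j}w_j^2)$. Our objective is
$$f_{a,\epsilon}=Q(w)+q_a(w)+\theta^2+\|\zeta\|^2+\begin{cases}\epsilon^{-21}P&\text{in case (I)},\\ \epsilon^{-23}P+uY-\beta u^2&\text{in case (II)}.\end{cases}$$
For fixed $a$ and $\epsilon>0$, this is a quadratic function on $\mathbb R^n$.

Let $\omega=(w,\theta,\zeta)$ vary near $(w(0),0,0)$ in case (I), and let $\omega=(u,w,\theta,\zeta)$ vary near $(1,w(0),0,0)$ in case (II). At $\epsilon=0$, the boundary value of $Y$ does not depend on $v$. On $\partial X$ we can therefore solve (9) for $v$ as a smooth function of $(\omega,\epsilon)$, with
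$$v=|w|^2-\beta+O(\epsilon)\quad\text{or}\quad v=u^2+O(\epsilon),$$
respectively. For small $\epsilon>0$ we have $\partial v/\partial\theta\ne0$, so $\omega$ is a chart of the patch.

By (8), the restriction of $f_{a,\epsilon}$ to $\partial X$ is given in this chart by a function $F(\omega,a,\epsilon)$ that extends smoothly through $\epsilon=0$, and
$$F(\omega,a,0)=G+q_a(w)+\theta^2+\|\zeta\|^2 ,$$
where $G=G_{\rm I}$ or $G_{\rm II}$. Lemma 2 verifies the hypotheses of Lemma 3 with $m=2p+2$. Hence, for small $\epsilon>0$, the function $f=f_{a(\epsilon),\epsilon}$ has the form (4) at the boundary point $x^*$ with coordinates $\omega(\epsilon)$.

It remains to check the direction of $\nabla f(x^*)$. Let $r=21$ in case (I) and $r=23$ in case (II). Differentiating in $y$ with $\xi$ fixed gives
$$\partial_yf(x^*)=\epsilon^{-r}(1-l(\xi))+O(\epsilon^{-13}).$$
Since $\xi=O(\epsilon^6)$, this is positive for small $\epsilon$. The tangential derivatives of $f$ vanish at $x^*$, so $\nabla f(x^*)$ is a nonzero inward normal. Thus $x^*$ is a minimizer of order $2p+2$, and the last assertion follows from (5). $\square$

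The theorem needs only one small piece of the boundary. For analytic bodies, such a piece exists unless the body is an ellipsoid.

**Theorem 3.** *Let $X\subset\mathbb R^n$ be a convex body whose boundary is a real analytic hypersurface. If $X$ is not an ellipsoid, then it has a curved patch that is not contained in a quadric, and*
$$\Gamma(X)\ge\frac{n-10}{4}.$$

*Proof.* A point of $X$ farthest from the origin has positive principal curvatures, and so lies in a curved patch. Suppose that a nonzero quadratic function $q$ vanishes on this patch. Since $\partial X$ is connected and analytic, $q$ vanishes on all of $\partial X$.

Choose an interior point $o$ with $q(o)\ne0$, say $q(o)<0$. On every line through $o$, the function $q$ vanishes at the two boundary points, which lie on opposite sides of $o$. Hence $q$ has a positive definite Hessian and $X=\{q\le0\}$ is an ellipsoid, a contradiction.

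For $n\ge15$, apply Theorem 2 with $p=\lfloor(n-7)/8\rfloor\ge(n-14)/8$. For $n\le14$, the inequality follows from $\Gamma(X)\ge1$. $\square$

### 2.3. Sharpness of the linear order

We now show that no lower bound valid for all non-ellipsoidal analytic bodies can grow faster than $n$. The proof rests on an estimate in two variables.

**Lemma 4.** *Let $P_1(s,t)$ and $P_2(s,t)$ be real polynomials of degree at most $6$ in $s$ and at most $d\ge1$ in $t$. Let $Z$ be their common real zero set. Near any point of $Z$,*
$$\operatorname{dist}(\omega,Z)^{157d}\lesssim|P_1(\omega)|+|P_2(\omega)| .$$

*Proof.* Move the point to the origin and put $\mu=12d$. By Bézout's theorem on $\mathbb P^1\times\mathbb P^1$ [15, Chapter IV], two coprime polynomials $H_1,H_2$ with the stated degree bounds have local intersection multiplicity at most $\mu$. Their ideal in the local ring therefore contains all monomials of degree $\mu$, and
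$$\|\omega\|^\mu\lesssim|H_1(\omega)|+|H_2(\omega)|.\tag{10}$$

We may assume that $P_1,P_2$ are not both zero. Let $H$ be an irreducible factor of their greatest common divisor, with $H(0)=0$. It is coprime to one of its partial derivatives, so (10) gives $\|\omega\|^\mu\lesssim|H|+\|\nabla H\|$.

Let $M>0$ bound $\|\nabla^2H\|$ near the origin, and take a small $\omega$ with $H(\omega)\ne0$. If $\|\nabla H\|^2\ge4M|H|$ at $\omega$, then a step of length $2|H|/\|\nabla H\|\le(|H|/M)^{1/2}$ along one of $\pm\nabla H$ changes the sign of $H$. Otherwise $\|\omega\|^\mu\lesssim|H|^{1/2}$. Since $\{H=0\}\subset Z$, both cases give
$$\operatorname{dist}(\omega,Z)^{2\mu}\lesssim|H(\omega)|.$$

Counted with multiplicity, at most six such factors involve $s$. The others are constant multiples of $t$. There are at most $d$ of these, and if one occurs then $\operatorname{dist}(\omega,Z)\le|t|$. Finally, apply (10) to the quotients of $P_1,P_2$ by their greatest common divisor. Multiplying the estimates gives the exponent $12\mu+d+\mu=157d$. $\square$

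**Theorem 4.** (a) *If $X$ is an ellipsoid, then $\Gamma(X)=3$.*

(b) *For every $\eta>0$, the body $X_\eta=\{x\in\mathbb R^n:\|x\|^2+\eta x_1^4\le1\}$ satisfies*
$$\frac{n-10}4\le\Gamma(X_\eta)\le628\,n.$$

*Proof.* The lower bound in (b) follows from Theorem 3. In both parts $X=\{g\le0\}$ for a strongly convex polynomial $g$. Write $f(x)=\langle x,Ax\rangle-2\langle b,x\rangle$, with $A$ symmetric.

*Step 1: reduction to the multiplier equations.* By compactness, it suffices to verify (2) along a subsequence of any sequence in $X$ whose residuals $\delta=\|R(x)\|$ tend to zero. We omit the sequence index and pass to subsequences freely.

Replace $x$ by $[x-\nabla f(x)]_X^+$, which moves it by $\delta$. The optimality conditions for the projection give
$$\nabla f(x)+\lambda\nabla g(x)=O(\delta),\qquad\lambda\ge0,\qquad\lambda g(x)=0.$$
The multipliers are bounded because $\nabla g\ne0$ on $\partial X$. So we may assume that $(x,\lambda)\to(x^*,\lambda^*)$.

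We first show that if $\nabla f(x)\to0$, then
$$\operatorname{dist}(x,S)\lesssim\|\nabla f(x)\|^{1/2}.\tag{11}$$
The affine space $\mathcal A=\{\nabla f=0\}$ then contains $x^*$, and $\mathcal A\cap X\subset S$. The projection $x'$ of $x$ onto $\mathcal A$ is within $O(\|\nabla f(x)\|)$ of $x$. If $g(x')\le0$, we are done. Otherwise $0<g(x')\lesssim\|\nabla f(x)\|$. The function $g$ is nondecreasing on the segment from its minimizer over $\mathcal A$ to $x'$, and vanishes at some point $x''$ of that segment. Strong convexity gives $\|x'-x''\|^2\lesssim g(x')$, which proves (11).

If $\lambda=0$ along the sequence, (11) gives $\operatorname{dist}(x,S)\lesssim\delta^{1/2}$. Otherwise we may assume that $(x,\lambda)$ satisfies the system
$$\nabla f(x)+\lambda\nabla g(x)=0,\qquad g(x)=0\tag{12}$$
up to $O(\delta)$. Suppose that we find an exact solution $(\hat x,\hat\lambda)$ of (12) within $O(\delta^{1/\gamma})$, where $\gamma\ge1$. If $\hat\lambda\ge0$, then $\hat x\in S$. If $\hat\lambda<0$, then $\lambda\lesssim\delta^{1/\gamma}$, and (11) gives $\operatorname{dist}(x,S)\lesssim\delta^{1/(2\gamma)}$.

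*Step 2: ellipsoids.* An affine change of variables alters distances and the residual of (12) only by bounded factors. So we may take $g=\|x\|^2-1$. Put $t=\lambda-\lambda^*$ and diagonalize $A+\lambda^*I$. Let $z$ be the component of $x$ in the kernel, and let $a_i$ be the nonzero eigenvalues. Then
$$x_i=\frac{b_i}{a_i+t}+O(\delta),\qquad tz=O(\delta),\qquad\|z\|^2+\psi(t)=O(\delta),$$
where $\psi(t)=\sum_ib_i^2/(a_i+t)^2-1$.

If $z^*\ne0$, then $t=O(\delta)$. Rescaling $z$ to have norm $\|z^*\|$ and setting $x_i=b_i/a_i$ gives a solution with multiplier $\lambda^*\ge0$ within $O(\delta)$.

If $z^*=0$, including when the kernel is trivial, then $\psi(0)=0$ and $\psi''(0)>0$. Hence $t^2\lesssim|\psi(t)|\lesssim|t|$, and
$$t^4\lesssim t^2\|z\|^2+\delta t^2\lesssim\delta^2+\delta t^2,\qquad\|z\|^3\lesssim|t|\,\|z\|+\delta\lesssim\delta.$$
Thus $|t|\lesssim\delta^{1/2}$ and $\|x-x^*\|\lesssim\delta^{1/3}$. This proves $\Gamma(X)\le3$.

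Conversely, $f=-2x_1-x_2^2$ has an isolated stationary point at $(1,0,\dots,0)$ on the unit ball, with a nonzero inward gradient. Its tangential gradient at $(\cos s,\sin s,0,\dots,0)$ is $O(s^3)$. These properties are affinely invariant, so (5) gives $\Gamma(X)\ge3$.

*Step 3: the bodies $X_\eta$.* Write $x=(x_1,w)$, $s=x_1-x_1^*$ and $t=\lambda-\lambda^*$. Rotate $w$ to diagonalize the $w$-block of $A+\lambda^*I$. Again let $z$ be the kernel component and $a_i$ the nonzero eigenvalues.

The equations of (12) belonging to these eigenvalues read $(a_i+t)w_i=\ell_i(s)$, with $\ell_i$ affine. Solving them for $w_i$ changes the point and the residual by $O(\delta)$. The remaining equations have the form
$$tz+sc=0,\qquad E_1(s,t)+\langle c,z\rangle=0,\qquad E_2(s,t)+\|z\|^2=0,$$
where $c$ is a constant vector. Put $\Pi(t)=\prod_i(a_i+t)$, so that $\Pi(0)\ne0$. Then $\Pi E_1$ and $\Pi^2E_2$ are polynomials whose degrees in $(s,t)$ are at most $(3,n)$ and $(4,2n-2)$, respectively.

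If $c=0$, set $z'=z$ and $F_i=E_i$. If $c\ne0$, solve the second equation for the component of $z$ along $c$, again at a cost of $O(\delta)$. Let $z'$ be the orthogonal component, and set
$$F_1=s\|c\|^2-tE_1,\qquad F_2=E_2+E_1^2/\|c\|^2 .$$
In either case the system becomes
$$tz'=0,\qquad F_1(s,t)=0,\qquad F_2(s,t)+\|z'\|^2=0,\tag{13}$$
and each $\Pi^2F_i$ is a polynomial with degrees at most $(6,2n)$.

Since $tz'=O(\delta)$, we may assume that one of the following two cases holds.

- $\|z'\|\lesssim\delta^{1/2}$. Set $z'=0$ and apply Lemma 4 to $\Pi^2F_1$ and $\Pi^2F_2$. This gives a solution of (13) within $O(\delta^{1/(314n)})$.
- $z'\ne0$ and $|t|\lesssim\delta^{1/2}$. Set $t=0$ and apply Lemma 4 to $F_1(s,0)$ and $F_2(s,0)+r^2$ in the variables $(s,r)$, at $r=\|z'\|$. Their values are $O(\delta^{1/2})$. Keeping $z'$ on the line that it spans, we get a solution of (13) within $O(\delta^{1/628})$.

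Since $n\ge2$, Step 1 applies with $\gamma=314n$ and gives $\Gamma(X_\eta)\le628n$. $\square$

Part (a) is the counterpart, for the residual $R$ and the whole stationary set, of the results in [8,9], and is included for comparison. Part (b) shows that an arbitrarily small quartic perturbation of the ball changes the worst-case exponent from $3$ to order $n$.

## 3. Rate of convergence of iterative algorithms

A poor exponent in (2) weakens the rate that can be deduced from it, but need not by itself make an algorithm slow. We show that the minimizers of Theorem 2 do slow down the whole class of methods considered in [11].

### 3.1. The algorithmic framework

The feasible descent framework of Luo and Tseng [13] consists of sequences in $X$ that satisfy, for $k\ge0$,
$$x^{k+1}=[x^k-\alpha^k\nabla f(x^k)+e^k]_X^+,\qquad\alpha^k\ge\underline\alpha,\tag{14}$$
$$\|e^k\|\le\kappa_1\|x^{k+1}-x^k\|,\qquad f(x^k)-f(x^{k+1})\ge\kappa_2\|x^{k+1}-x^k\|^2,\tag{15}$$
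with positive constants $\underline\alpha,\kappa_1,\kappa_2$. With suitable parameters it includes gradient projection [3], the extragradient method and proximal minimization. The conditions allow a jump from a local minimizer to a distant point with a lower value, so we consider sequences that remain near the minimizer.

### 3.2. Convergence analysis

**Theorem 5.** *Let $x^*$ be a minimizer of order $m\ge4$, and fix $\underline\alpha,\kappa_1,\kappa_2>0$. There is a neighborhood $V$ of $x^*$ with the following property. If a sequence in $X\cap V$ satisfies (14)–(15) and*
$$x^0\ne x^*,\qquad f(x^0)-f(x^*)\le\|x^0-x^*\|^3,\tag{16}$$
*then, as $k\to\infty$,*
$$\operatorname{dist}(x^k,S)=\|x^k-x^*\|\asymp k^{-1/(m-2)},\qquad f(x^k)-f(x^*)\asymp k^{-m/(m-2)}.$$

*Proof.* Take for $V$ a small ball such that $x^*$ minimizes $f$ on $X\cap V$, is the nearest stationary point to each point of $V$, and the chart (4) is bi-Lipschitz on $\partial X\cap V$. The constants in (17)–(19) below remain valid when $V$ is shrunk. Put $\Delta_k=\|x^{k+1}-x^k\|$ and $F_k=f(x^k)-f(x^*)$.

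By (14)–(15), $-\nabla f(x^k)$ is within $(1+\kappa_1)\Delta_k/\underline\alpha$ of the normal cone of $X$ at $x^{k+1}$. Since $\nabla f(x^*)\ne0$, this cone is nonzero when $V$ is small. Hence $x^{k+1}\in\partial X$, and $\|\nabla_\partial f(x^{k+1})\|\lesssim\Delta_k$.

For $k\ge1$, let $(t_k,z_k)$ be the coordinates of $x^k$, and put $\rho_k=|t_k|^{m-1}+\|z_k\|$. Lipschitz continuity of $\nabla_\partial f$ gives $\rho_k\lesssim\Delta_k$. Convexity of $t^m+\|z\|^2$ gives
$$\kappa_2\Delta_k^2\le F_k-F_{k+1}\lesssim\rho_k\Delta_k .$$
Therefore
$$\Delta_k\asymp\rho_k,\qquad F_k-F_{k+1}\asymp\rho_k^2.\tag{17}$$

Since $t_k^m-t_{k+1}^m\le m|t_k|^{m-1}|t_{k+1}-t_k|$, there are $c,c'>0$ such that
$$\|z_{k+1}\|^2\le\|z_k\|^2-c\rho_k^2+c'|t_k|^{m-1}\rho_k .$$
By Young's inequality and $\rho_k\ge\|z_k\|$, there are $q\in(0,1)$ and $M>0$ such that
$$\|z_{k+1}\|\le q\|z_k\|+M|t_k|^{m-1}.\tag{18}$$

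Conditions (15)–(16) give $\kappa_2\Delta_0^2\le\|x^0-x^*\|^3$. For small $V$ it follows that $\|x^1-x^*\|\ge\frac12\|x^0-x^*\|>0$, and so
$$\|z_1\|^2\le F_1\le8\|x^1-x^*\|^3\lesssim|t_1|^3+\|z_1\|^3 .$$
Thus, for some constant $K>0$, the following holds at $k=1$:
$$t_k\ne0,\qquad\|z_k\|\le K|t_k|^{3/2}.\tag{19}$$

Fix $\vartheta\in(0,1)$ with $q<\vartheta^{m-1}$, and suppose that (19) holds at $k$. By (17), $|t_{k+1}-t_k|\lesssim|t_k|^{3/2}$. For small $V$ we therefore have $|t_{k+1}|\ge\vartheta|t_k|$ and, by (18),
$$\frac{\|z_{k+1}\|}{|t_{k+1}|^{3/2}}\le\vartheta^{-3/2}\big(qK+M|t_k|^{m-5/2}\big)\le K .$$
So (19) holds for all $k\ge1$. Using (18) again,
$$\frac{\|z_{k+1}\|}{|t_{k+1}|^{m-1}}\le\frac q{\vartheta^{m-1}}\,\frac{\|z_k\|}{|t_k|^{m-1}}+\frac M{\vartheta^{m-1}},$$
and hence $\|z_k\|\lesssim|t_k|^{m-1}$.

It follows that $\|x^k-x^*\|\asymp|t_k|$ and $F_k\asymp t_k^m$, and (17) becomes
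$$F_k-F_{k+1}\asymp F_k^{2-2/m}.$$
Thus $F_k\to0$ and $F_{k+1}/F_k\to1$. By the mean value theorem, $F_{k+1}^{-(m-2)/m}-F_k^{-(m-2)/m}\asymp1$. Summing gives both rates. $\square$

The upper estimates are the usual Łojasiewicz rates [2]. What we need is the matching lower estimate, which holds for all admissible $\alpha^k$ and $e^k$.

Sequences satisfying the hypotheses exist. Since $m>3$, condition (16) holds on a relative neighborhood in $X$ of each point $(t,0)$ with small $t\ne0$. Gradient projection with a small constant stepsize is a continuous descent map that fixes the strict local minimizer $x^*$. Its iterates therefore stay in $V$ when $x^0$ is close enough to $x^*$.

Now let $X$ be any analytic convex body other than an ellipsoid, with $n\ge15$, and put $p=\lfloor(n-7)/8\rfloor$. Theorems 2, 3 and 5 give a quadratic objective and gradient projection sequences with
$$\operatorname{dist}(x^k,S)\asymp k^{-1/(2p)},\qquad f(x^k)-f(x^*)\asymp k^{-1-1/p}.$$
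Consequently, an estimate $\operatorname{dist}(x^k,S)=O(k^{-\varepsilon})$ of the kind given in [11] can hold for all quadratic objectives on $X$ only if $\varepsilon\le4/(n-14)$.

## 4. Concluding remarks

We have shown that the unspecified exponent in the semianalytic error bound of [11] must grow at least linearly with the dimension on every analytic convex body other than an ellipsoid, even for quadratic objectives. The bodies $X_\eta$ show that linear growth is the most that can be asserted for all such sets. The same obstruction limits the asymptotic rate of feasible descent methods.

Two questions remain. First, the constants $1/4$ and $628$ are far apart, and our lower bound exceeds the value $3$ only for $n\ge23$. It would be interesting to find the least value of $\Gamma(X)$ over non-ellipsoidal analytic bodies in each dimension. Second, the minimizer in Theorem 2 is local. We do not know whether every such body has a quadratic objective whose *global* minimizer has order proportional to $n$.
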